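\documentclass[12pt]{iopart}
\expandafter\let\csname equation*\endcsname\relax
\expandafter\let\csname endequation*\endcsname\relax
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tsk}{t_{\mathrm{SK}}}
\DeclareMathOperator{\sech}{sech}

\begin{document}
\title[Discrete replica-symmetry breaking in a magnetic field]{Discrete replica-symmetry breaking in the Sherrington-Kirkpatrick model in a magnetic field: existence, instability and eventual uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the stationarity equations of the $K$-step replica-symmetry-breaking scheme for the Sherrington-Kirkpatrick model at positive temperature and non-zero magnetic field. Let $\alpha$ be the de Almeida-Thouless parameter, positive below the instability line. For every $K\ge1$ we prove that a non-degenerate solution exists if and only if $\alpha>0$, and that every such solution violates all its $K+1$ stability conditions. Uniformly on compact sets of positive temperatures and fields, each replicon eigenvalue is of exact order $-\alpha^2/K^2$, and the solution is unique when $\alpha/K$ is small. This covers all $K$ near the instability line and all large $K$ anywhere below it. In the same regime we determine the order parameters and the eigenvalues asymptotically in terms of the continuous Parisi solution. The proofs use recent results of Lopatto on the Parisi equation.
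\end{abstract}
\maketitle

\section{Introduction}

The equilibrium state of the Sherrington-Kirkpatrick (SK) model \cite{SK} is by now known in considerable detail. De Almeida and Thouless (AT) found that the replica-symmetric solution loses stability below a line in the temperature-field plane \cite{AT}. Parisi replaced it by a sequence of approximations with $K$ steps of replica-symmetry breaking (RSB) and by their continuous limit \cite{Parisi}. Guerra and Talagrand proved that this construction gives the exact free energy \cite{Guerra,Talagrand}, and Auffinger and Chen showed that the optimal order parameter, the Parisi measure, is unique \cite{AC}.

The form of this measure was settled much later. Toninelli proved that the symmetry is broken below the AT line \cite{Toninelli}. In zero field, infinitely many levels were found at zero temperature \cite{ACZ}, and a continuum of levels first near the critical temperature \cite{Zhou} and then everywhere below it \cite{Lop0}. In two recent preprints Lopatto treated non-zero fields. He proved replica symmetry up to the AT line \cite{LopAT} and showed that below the line the Parisi measure fills an interval \cite{Lop}.

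Much less is known about the discrete schemes from which the continuous one is derived. The order parameters with $K$ steps do not form a convex set, so uniqueness of the Parisi measure does not tell us how many solutions the discrete equations have or where they lie. Jani\v{s} and Kl\'\i\v{c} expanded these equations near the critical temperature \cite{JK}. Jani\v{s}, Kl\'\i\v{c} and Ringel did so in a field, to leading order in the distance $\alpha$ from the AT line \cite{JKR}. They found a branch with equidistant levels whose $K+1$ replicon eigenvalues share a negative value proportional to $\alpha^2/K^2$. These calculations are formal and give no information on other branches or on the interior of the spin-glass phase. On the rigorous side, the argument excluding gaps in Ref.~\cite{Lop} shows that two neighbouring levels cannot both be stable, without estimating the instability. Aronow and Lopatto proved non-degeneracy of discrete stationary points of zero-field mixed models when all levels are strictly stable \cite{AL}, which is opposite to the situation met here.

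Our aim is to turn the result of Ref.~\cite{JKR} into a theorem about all non-degenerate solutions, at all positive temperatures and non-zero fields. We first show for every $K$ that solutions exist precisely below the AT line and are unstable at every level (Theorem~\ref{th:1}). We then show that the small parameter of the discrete scheme is $\alpha/K$. Locally uniformly in temperature and field, we find the levels and the eigenvalues with error bounds (Theorem~\ref{th:2}) and prove that the solution is unique for small $\alpha/K$ (Theorem~\ref{th:3}). Finally we specialise to the vicinity of the AT line, where the expansion of Ref.~\cite{JKR} follows uniformly in $K$, with one coefficient corrected. The results of Refs.~\cite{LopAT,Lop} on which we depend are stated in Section~\ref{sec:def}.

\section{Discrete scheme with an arbitrary number of hierarchies}

It is convenient to describe the discrete and the continuous schemes by the same differential equation. The stationarity conditions then become conditions on a single function of one variable.

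\subsection{Free energy, order parameters and stability conditions}\label{sec:def}

Let $\beta>0$ be the inverse temperature and $h>0$ the field; negative fields follow by symmetry. Put $\tau=\beta^2$ and $x_0=\beta h$, and represent an overlap $q$ by the time $t=\tau q$. An order parameter is a probability measure $\mu$ on $[0,\tau]$, with distribution function $m(t)=\mu([0,t])$. It determines a function $u$ and a diffusion $X$ by
\begin{gather*}
u_t+\tfrac12\left(u_{xx}+m u_x^2\right)=0,\qquad u(\tau,x)=\ln\cosh x,\\
\dd X_t=m(t)u_x(t,X_t)\,\dd t+\dd W_t,\qquad X_0=x_0,
\end{gather*}
where $W$ is a Brownian motion. The free-energy functional is $-\cP/\beta$ with
\[
\cP(\mu)=\ln2+u(0,x_0)-\frac1{2\tau}\int_0^\tau t\,m(t)\,\dd t .
\]
For $t>\tau$ we set $m=1$ and $u_x=\tanh x$. This amounts to enlarging the time horizon and does not change $u_x$ or $X$ on $[0,\tau]$.

Write $D_j=\partial_x^ju(t,X_t)$. By a \emph{moment} we mean the expectation of a polynomial in $D_1,D_2,\dots$, as a function of $t$. We need in particular
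\begin{gather*}
Q=\E D_1^2,\qquad S=\E D_2^2,\qquad A=\E D_3^2,\qquad B=\E D_2^3,\\
J(t,y)=\E\left[D_4^2-12yD_2D_3^2+6y^2D_2^4\right],
\end{gather*}
and the two combinations
\[
f(t)=Q(t)-t/\tau,\qquad N(t)=Q(t)-tS(t).
\]
We take the following four facts from the literature.

\medskip\noindent
(P1) \emph{Regularity} \cite[Lemmas 2.1 and 3.1]{Lop}, see also \cite{AC,JT}. The function $u$ is even in $x$ and $c\sech^2x\le u_{xx}\le1-u_x^2$ for some $c>0$. The derivatives $\partial_x^ju$, $j\ge1$, are bounded and are Lipschitz functions of $m\in L^1$ in the supremum norm. The constants are uniform in $\mu$ for bounded horizons. We have $\dd D_1=D_2\,\dd W$. Every moment $M$ obeys $M'=M_0+mM_1$ in integrated form, with further moments $M_0,M_1$. In particular,
\begin{equation}\label{eq:flow}
\begin{gathered}
Q'=S,\qquad S'=A-2mB,\\
A'=\E[D_4^2-6mD_2D_3^2],\qquad B'=3\E[D_2D_3^2-mD_2^4].
\end{gathered}
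\end{equation}

\noindent
(P2) \emph{The Parisi measure.} The first variation of $\cP$ is $\frac12\int f\,\delta m\,\dd t$. There is a unique minimiser $\mu^*$ \cite{AC}. On its support $f$ vanishes and a primitive of $f$ attains its maximum over $[0,\tau]$ \cite[Lemma 2.2 and its proof]{Lop}. The support is an interval $[t_-,t_+]\subset(0,\tau)$ \cite[Theorem 1.1]{Lop}. It is a single point if and only if the parameter $\alpha$ of Eq.~\eqref{eq:alpha} below is non-positive \cite{Toninelli,LopAT}.

\medskip\noindent
(P3) \emph{Lopatto's inequality} \cite[Theorem 2.3]{Lop}. For any $\mu$, any $t>0$ and any $y\in[m(t-),m(t)]$, the conditions $N(t)\le0$ and $A(t)=2yB(t)$ imply $J(t,y)>0$.

\medskip\noindent
(P4) \emph{Decay of $u_{xx}$} \cite[Section 1.2, Step 2, proved in Sections 3 and 5]{Lop}. For any $\mu$ and $t>0$ define $\lambda>0$ by $\lambda^2=-u_{xxxx}(t,0)/(2u_{xx}(t,0))$. Then $-u_{xxx}/u_{xx}\ge2\lambda\tanh(\lambda x)$ at $(t,x)$ for all $x\ge0$. If $N(t)\le0$, then $\lambda>x_0/t$.

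\medskip
By (P1), moments are Lipschitz in $t$. By Gronwall's inequality they are jointly continuous in $t$, $x_0$ and $\mu$, with the weak topology on measures. On an interval where $m$ equals a constant $y$ they are smooth up to the end points, with uniformly bounded derivatives, and
\begin{equation}\label{eq:plateau}
f''=A-2yB,\qquad f'''=J(t,y),\qquad (f/t)'=-N/t^2,\qquad N'=-tf''.
\end{equation}

In the discrete scheme with $K\ge1$ hierarchies, $\mu$ has atoms at $t_l=\tau q_l$ and $m=m_l$ on $[t_{l-1},t_l)$, where
\begin{equation}\label{eq:order}
0<q_0<\dots<q_K<1,\qquad 0=m_0<m_1<\dots<m_K<m_{K+1}=1 .
\end{equation}
The strict inequalities express non-degeneracy: the same $\mu$ cannot be written with fewer levels. By (P2) the stationarity equations of $\cP$ in the $2K+1$ parameters are
\begin{equation}\label{eq:stat}
f(t_l)=0\quad(0\le l\le K),\qquad \int_{t_{l-1}}^{t_l}f\,\dd t=0\quad(1\le l\le K).
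\end{equation}
A \emph{$K$-step solution} is any solution of \eqref{eq:order} and \eqref{eq:stat}. We do not require it to be an extremum. Its replicon eigenvalues are
\[
\Lambda_l=1-\beta^2S(t_l)=-\tau f'(t_l),\qquad 0\le l\le K,
\]
and the stability conditions read $\Lambda_l\ge0$. The Cole-Hopf transformation turns $-\cP/\beta$ into the hierarchical free energy of Ref.~\cite{JKR}. Levels are counted there in the opposite direction: its $q$, $\chi_1$, $m_l$ and $\Lambda_K(l)$ are our $q_0$, $q_K-q_0$, $m_{K+1-l}$ and $\Lambda_{K-l}$.

For the replica-symmetric solution we introduce
\[
Q_0(t)=\E\tanh^2(x_0+W_t),\qquad S_0(t)=\E\sech^4(x_0+W_t).
\]
The equation $Q_0(t)=t/\tau$ has a unique root $\tsk$ (see Lemma~\ref{lem:RS}). The AT parameter is
\begin{equation}\label{eq:alpha}
\alpha=\beta^2S_0(\tsk)-1 .
\end{equation}

Throughout, $(\beta,h)$ ranges over an arbitrary compact set $\cC\subset(0,\infty)^2$. Positive constants $c,C$ and those implied in $O(\cdot)$ depend on $\cC$ and on the moment considered, but never on $\mu$, $K$ or $l$. We write $a\asymp b$ for $cb\le a\le Cb$.

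From (P1), the boundedness of the drift and $Q(t)\ge u_x(0,x_0)^2$ we have $Q,S,B\ge c$ on $[0,\tau]$. All zeros of $f$ therefore lie in $[t_{\min},\tau)$ with $t_{\min}=t_{\min}(\cC)>0$. For $t>0$ the variable $X_t$ has a positive density and $u_{xxx}(t,\cdot)\not\equiv0$, so $A(t)>0$. By compactness $A\ge c$ on $[t_{\min}/2,\tau]$.

\subsection{Instability of all hierarchical levels}

Our first result needs no small parameter.

\begin{theorem}\label{th:1}
Let $\beta,h>0$ and $K\ge1$.
\begin{enumerate}
\item Every $K$-step solution has $\Lambda_l<0$ for all $l=0,\dots,K$.
\item A $K$-step solution exists if and only if $\alpha>0$. In that case every minimiser of $\cP$ among measures with at most $K+1$ atoms is a $K$-step solution.
\end{enumerate}
\end{theorem}

We prove a quantitative form of the first part here, and the second part in the next subsection. The starting point is the mechanism by which gaps are excluded in Ref.~\cite{Lop}. Derivatives at the ends of an interval are taken from inside.

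\begin{lemma}\label{lem:N}
Let $m$ be constant on $(a,b)$, $a>0$, and let $N(s)\le0$ for some $s\in[a,b]$. If $N'(s)\le0$, then $N'<0$ on $(s,b]$. If $N'(s)\ge0$, then $N'>0$ on $[a,s)$.
\end{lemma}

\begin{proof}
At a point with $N\le0$ and $N'=0$, Eq.~\eqref{eq:plateau} and (P3) give $N''=-tJ<0$. In the first case $N'$ is therefore negative just to the right of $s$. At its first later zero we would have $N<0$ and $N''\ge0$, which is impossible. The second case is symmetric.
\end{proof}

Call $(a,b)$ a \emph{balanced gap} if $m$ equals a constant $y$ on it and $f(a)=f(b)=\int_a^bf=0$. Put $\ell=b-a$, $F(s)=f(a+s\ell)$ and $j(s)=J(a+s\ell,y)$. Integration by parts gives $\int_0^1pF'''=[pF''-p'F']_0^1$ for every cubic polynomial $p$. Hence
\begin{gather}
f'(a)=\ell^2\int_0^1s(1-s)^2j\,\dd s,\qquad f'(b)=\ell^2\int_0^1s^2(1-s)j\,\dd s,\label{eq:beam1}\\
-f''(a)=\ell\int_0^1(1-s)^2(1+2s)j\,\dd s,\qquad f''(b)=\ell\int_0^1s^2(3-2s)j\,\dd s.\label{eq:beam2}
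\end{gather}
In the same way $\int_0^1s(1-s)F''=0$, that is,
\begin{equation}\label{eq:height}
y=\frac{\int_0^1s(1-s)A(a+s\ell)\,\dd s}{2\int_0^1s(1-s)B(a+s\ell)\,\dd s}.
\end{equation}
A related expansion on one short plateau, next to zero overlap, is used by Pei \cite{Pei}.

\begin{lemma}\label{lem:gap}
On every balanced gap,
\[
f'(a)\asymp\ell^2,\qquad f'(b)\asymp\ell^2,\qquad -f''(a)\asymp\ell,\qquad f''(b)\asymp\ell .
\]
There is $\ell_0=\ell_0(\cC)>0$ such that $j\ge c$ whenever $\ell\le\ell_0$.
\end{lemma}

\begin{proof}
Since $\int_a^bf=0$, the function $f$ has a zero in $(a,b)$. Rolle's theorem for $f/t$ gives two zeros $s_1<s_2$ of $N$ in $(a,b)$. By Lemma~\ref{lem:N} this is possible only if $N'(s_1)>0>N'(s_2)$. The same lemma then shows that $N'>0$ on $[a,s_1]$ and $N'<0$ on $[s_2,b]$. In particular $N(a),N(b)<0$. As $N=-tf'$ at zeros of $f$ and $N'=-tf''$, all four quantities are strictly positive.

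Suppose the last assertion fails. Take balanced gaps with $\ell\to0$ and $\limsup\min j\le0$, and pass to a subsequence along which $\beta,h,\mu,y$ converge and the gaps shrink to a point $t\ge t_{\min}$. In the limit $y\in[m(t-),m(t)]$. Each gap contains zeros of $f$, $f'$ and $f''$. The limit thus satisfies $N(t)=0$, $A(t)=2yB(t)$ and $J(t,y)\le0$, contrary to (P3).

For $\ell\le\ell_0$ the four estimates now follow from \eqref{eq:beam1} and \eqref{eq:beam2}. The data $(\beta,h,\mu,a,b,y)$ of balanced gaps with $\ell\ge\ell_0$ form a compact set. On it the four quantities are continuous and positive, hence of order one.
\end{proof}

The region above the highest level is controlled in a similar way.

\begin{lemma}\label{lem:top}
Let $m=1$ on $(a,\infty)$, $a>0$. If $N(s)>0$ for some $s\ge a$, then $N>0$ on $[s,\infty)$. If $f(a)=0\le f'(a)$, then $A(a)\le2(1-c)B(a)$.
\end{lemma}

\begin{proof}
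Let $t\ge a$ and $N(t)\le0$. If $N'(t)\le0$, Lemma~\ref{lem:N} makes $N$ negative at all later times. Then $Q/t$ increases for ever, which contradicts $0<Q\le1$. Hence $N'(t)>0$, that is, $A(t)<2B(t)$. This shows that $N$ cannot return to zero from above. It also gives $A(a)<2B(a)$ in the second assertion, and compactness makes this inequality uniform.
\end{proof}

For a $K$-step solution we write from now on
\[
d_l=t_l-t_{l-1},\qquad L=t_K-t_0,\qquad d=L/K,\qquad g_l=f'(t_l)=-\Lambda_l/\tau .
\]

\begin{lemma}\label{lem:mesh}
Every $K$-step solution satisfies
\begin{equation}\label{eq:mesh}
g_l\asymp d^2,\qquad d_l\asymp d,\qquad m_{l+1}-m_l\asymp d\quad(1\le l<K),
\end{equation}
where the first two relations hold at all levels. Moreover $c\le m_1\le m_K\le1-c$ and $|\ln(g_l/g_0)|\le CL$.
\end{lemma}

\begin{proof}
Each interval $(t_{l-1},t_l)$ is a balanced gap, so both $g_{l-1}$ and $g_l$ are positive and of order $d_l^2$. If $d_l\le\ell_0$, then $j\ge c$ and $j$ varies by $O(d_l)$, and \eqref{eq:beam1} gives $|\ln(g_l/g_{l-1})|\le Cd_l$. If $d_l>\ell_0$, the same bound holds because the left-hand side is bounded. Summation gives $|\ln(g_l/g_0)|\le CL\le C\tau$. All $g_l$ are therefore comparable, and so are all $d_l$.

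The jump of $f''$ at an atom is given by
\begin{equation}\label{eq:jump}
2B(t_l)(m_{l+1}-m_l)=f''(t_l-)-f''(t_l+),
\end{equation}
which is of order $d$ for $1\le l<K$ by Lemma~\ref{lem:gap}. Finally, $f''(t_0+)<0<f''(t_K-)$ means $m_1>A(t_0)/(2B(t_0))$ and $m_K<A(t_K)/(2B(t_K))$. The first ratio is at least $c$, and the second is at most $1-c$ by Lemma~\ref{lem:top}.
\end{proof}

This proves the first part of Theorem~\ref{th:1}.

\subsection{Existence of solutions and the de Almeida-Thouless line}

Exactness of the replica-symmetric free energy for $\alpha\le0$ does not rule out other stationary points. To exclude them we transfer the instability of the lowest and the highest level to the SK solution, which lies between them.

\begin{lemma}\label{lem:RS}
We have $(Q_0(t)/t)'<0$ for $t>0$. The function $S_0$ is quasi-concave: $S_0(t)\ge\min\{S_0(a),S_0(b)\}$ for $0<a\le t\le b$.
\end{lemma}

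\begin{proof}
The first statement is the lemma of Lata\l a and Guerra \cite{Book}. With $Y=x_0+W_t$,
\[
tQ_0'(t)=\E[Y\tanh Y\sech^2Y]-x_0\E[\tanh Y\sech^2Y]<Q_0(t),
\]
because $x\tanh x\sech^2x\le\tanh^2x$ and the last expectation is positive.

For the second we use the classical representation of $\sech^4$ as a mixture of Gaussian densities \cite{BKS}. We have
\[
\frac34\int e^{ikx}\sech^4x\,\dd x=\frac{\pi k(k^2+4)}{8\sinh(\pi k/2)}=\prod_{n\ge2}\left(1+\frac{k^2}{4n^2}\right)^{-1}=\E e^{-k^2V/2},
\]
where $V$ is a sum of independent exponential variables with rates $2n^2$, $n\ge2$. Hence $S_0(t)=\frac43\E\,p(t+V)$ with $p(s)=(2\pi s)^{-1/2}e^{-x_0^2/2s}$.

The functions $p$ and $p'$ are bounded, and $p'$ is non-negative before some point $s_0\ge0$ and non-positive after it. Averaging over an exponential shift with rate $\gamma$ preserves these properties. Indeed, the derivative of the averaged function is $\gamma e^{\gamma t}\int_t^\infty e^{-\gamma s}p'(s)\,\dd s$, and this integral is non-increasing for $t\le s_0$ and non-positive for $t\ge s_0$. We apply this to the summands of $V$ one at a time. Quasi-concavity survives the pointwise limit.
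\end{proof}

\begin{proof}[Proof of the second part of Theorem~\ref{th:1}]
Consider a $K$-step solution. At the highest level, $u_x(t_K,x)=\tanh x$. Let $z$ solve the backward heat equation with smooth bounded final data that are even and non-increasing in $|x|$. These properties hold at all earlier times, so $\frac{\dd}{\dd t}\E z(t,X_t)=m\E[u_xz_x]\le0$. Choosing $\sech^2$ and $\sech^4$ as final data at $t_K$, we get
\begin{equation}\label{eq:upper}
Q_0(t_K)\le Q(t_K),\qquad S_0(t_K)\ge S(t_K).
\end{equation}

At the lowest level, $X_{t_0}=x_0+W_{t_0}$. The density $\rho$ of $|X_{t_0}|$ is proportional to $e^{-x^2/2t_0}\cosh(x_0x/t_0)$. Since $N(t_0)=-t_0g_0<0$, fact (P4) shows that $u_{xx}(t_0,x)\rho(x)$ is non-increasing for $x\ge0$. The bound $u_{xx}\le1-u_x^2$ and $u_x(t_0,0)=0$ give $0\le u_x\le\tanh x$ there. Consequently
\[
\int_0^\infty(\sech^2x-u_{xx})\,u_{xx}\rho\,\dd x=-\int_0^\infty(\tanh x-u_x)\,\partial_x(u_{xx}\rho)\,\dd x\ge0 .
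\]
By the Cauchy-Schwarz inequality $S(t_0)\le(S(t_0)S_0(t_0))^{1/2}$. Thus
\begin{equation}\label{eq:lower}
Q_0(t_0)\ge Q(t_0),\qquad S_0(t_0)\ge S(t_0).
\end{equation}

As $Q(t_l)=t_l/\tau$ and $Q_0/t$ decreases, the first inequalities in \eqref{eq:upper} and \eqref{eq:lower} yield $t_0\le\tsk\le t_K$. The second ones and quasi-concavity then yield
\begin{equation}\label{eq:alphad}
\alpha\ge\min\{-\Lambda_0,-\Lambda_K\}\ge cd^2>0 .
\end{equation}

Conversely, let $\alpha>0$. By compactness $\cP$ has a minimiser among measures with at most $K+1$ atoms. Since $f(0)>0>f(\tau)$, no atom of a minimiser lies at $0$ or $\tau$. It is therefore either $\delta_{\tsk}$ or a $K'$-step solution with $K'\le K$. In both cases $f(t_0)=0<f'(t_0)$ at its lowest atom. Moving a small mass from $t_0$ to a slightly larger time $t$ changes $\cP$ at the rate $-\frac12\int_{t_0}^tf<0$. This move would be admissible if there were fewer than $K+1$ atoms. Hence the minimiser is a $K$-step solution.
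\end{proof}

\section{Approach to the continuous scheme}

We assume $\alpha>0$ from now on and mark quantities of the Parisi measure by an asterisk. On $[t_-,t_+]$ we have $f^*=0$. As in Ref.~\cite{Lop}, Eq.~\eqref{eq:flow} then gives
\begin{equation}\label{eq:cont}
m^*=\frac{A^*}{2B^*},\qquad J^*(t):=J^*(t,m^*(t))=2B^*(t)\,\frac{\dd m^*}{\dd t},
\end{equation}
with limits from inside at $t_\pm$. By induction from (P1), all moments of $\mu^*$ are smooth on this interval, with uniformly bounded derivatives. Fact (P3) and the compactness argument of Lemma~\ref{lem:gap} give $J^*\ge c$. The bound $A\ge c$ and Lemma~\ref{lem:top} give $c\le m^*\le1-c$ on $[t_-,t_+)$.

We define on $[t_-,t_+]$
\[
\phi=\left(\frac{J^{*2}}{B^*}\right)^{1/5},\qquad \omega=\left(J^*B^{*2}\right)^{1/5},\qquad I=\int_{t_-}^{t_+}\phi\,\dd t,
\]
and a map $\sigma:[0,1]\to[t_-,t_+]$ by $\int_{t_-}^{\sigma(s)}\phi\,\dd t=sI$.

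\begin{theorem}\label{th:2}
Let $\cC\subset(0,\infty)^2$ be compact. Uniformly over $(\beta,h)\in\cC$ with $\alpha>0$, over $K\ge1$, over all $K$-step solutions and over their levels,
\begin{equation}\label{eq:orders}
-\Lambda_l\asymp\frac{\alpha^2}{K^2},\qquad q_l-q_{l-1}\asymp\frac\alpha K,
\end{equation}
and $m_{l+1}-m_l\asymp\alpha/K$ for $1\le l<K$. More precisely,
\begin{align}
\beta^2q_l&=\sigma(l/K)+O(\alpha^2/K^2), &&0\le l\le K,\label{eq:q}\\
m_l&=m^*\bigl(\sigma((l-\tfrac12)/K)\bigr)+O(\alpha^2/K^2), &&1\le l\le K,\label{eq:m}\\
\Lambda_l&=-\frac{\beta^2I^2}{12K^2}\,\omega\bigl(\sigma(l/K)\bigr)\left[1+O(\alpha/K^2)\right], &&0\le l\le K.\label{eq:Lambda}
\end{align}
\end{theorem}

\begin{theorem}\label{th:3}
For every compact $\cC\subset(0,\infty)^2$ there is $\varepsilon>0$ with the following property. If $(\beta,h)\in\cC$, $K\ge1$ and $0<\alpha/K\le\varepsilon$, there is exactly one $K$-step solution. It is the unique maximiser of the free energy among order parameters with at most $K$ hierarchies.
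\end{theorem}

These statements have a classical analogue in the approximation of a convex function by linear splines with free knots. There the error is governed by the power $2/5$ of the second derivative \cite{BS}, and the best approximation is unique for sufficiently many knots \cite{BCSW}. Our equations differ in that every level interacts with all the others through $u$ and $X$. We begin by estimating this interaction.

\subsection{Distance between the discrete and continuous solutions}

For two order parameters $\mu,\tilde\mu$ put
\[
\eta=\tilde m-m,\qquad \psi(t)=\int_t^\tau\eta\,\dd s,\qquad [\psi]=|\psi(0)|+\|\psi\|_1 ,
\]
with norms taken on $[0,\tau]$. A tilde marks quantities belonging to $\tilde\mu$.

\begin{lemma}\label{lem:resp}
For every moment, $\|\tilde M-M\|_\infty\le C\|\psi\|_\infty$. Moreover, on $[0,\tau]$,
\begin{equation}\label{eq:resp}
\tilde Q-Q=O([\psi]),\qquad \tilde S-S=2\bar B\psi+O([\psi]),
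\end{equation}
where $\bar B\ge c$ is the average of $B$ along the segment from $\mu$ to $\tilde\mu$.
\end{lemma}

\begin{proof}
We differentiate along $m_\theta=m+\theta\eta$ and drop the index $\theta$. This is legitimate because the difference quotients of $u$ and $X$ solve linear equations whose coefficients converge, with all $x$-derivatives, by (P1). Let $\cL=\partial_t+\frac12\partial_x^2+mu_x\partial_x$. Then $\cL\,\partial_\theta u=-\frac12\eta u_x^2$ and $\cL(u_x^2)=u_{xx}^2$. Hence
\[
\partial_\theta u=\tfrac12\psi u_x^2+w,\qquad \cL w=-\tfrac12\psi u_{xx}^2,\qquad w(\tau,\cdot)=0 .
\]
The drift in $\cL$ has bounded $x$-derivatives of all orders, and so does its stochastic flow. The Feynman-Kac formula thus gives $\partial_x^jw=O(\|\psi\|_1)$ for every $j$.

The process $\zeta=\partial_\theta X+\psi D_1$ obeys
\[
\dd\zeta=m(w_x+D_2\zeta)\,\dd t+\psi D_2\,\dd W,\qquad \zeta_0=\psi(0)u_x(0,x_0).
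\]
Fix $t$ and let $z$ solve $\cL z+mu_{xx}z=0$ on $[0,t]$, with final data bounded together with their derivatives. Then $z$ and $z_x$ are bounded, and It\^o's formula gives
\begin{equation}\label{eq:dual}
\E[z(t,X_t)\zeta_t]=z(0,x_0)\zeta_0+\int_0^t\E[mzw_x+\psi D_2z_x]\,\dd s=O([\psi]).
\end{equation}
Now
\[
\partial_\theta D_j=\psi(t)\left\{\tfrac12\partial_x^j(u_x^2)-D_1D_{j+1}\right\}+\partial_x^jw+D_{j+1}\zeta .
\]
By \eqref{eq:dual} the last two terms contribute $O([\psi])$ to the derivative of any moment. The expression in braces is bounded. It vanishes for $j=1$ and equals $D_2^2$ for $j=2$. Integration over $\theta$ completes the proof.
\end{proof}

The next estimate is a quantitative form of the stochastic-control proof of strict convexity \cite{AC,JT}. The Taylor remainder of $\ln\cosh$ is used for a similar purpose in Ref.~\cite{AL}.

\begin{lemma}\label{lem:conv}
Suppose that $f$ has a primitive $G$ vanishing on the support of $\mu$, and $\tilde f$ a primitive $\tilde G$ vanishing on the support of $\tilde\mu$. Then
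\begin{equation}\label{eq:conv}
\psi(0)^2+\|\psi\|_2^2\le C\left(\int G\,\dd\tilde\mu+\int\tilde G\,\dd\mu\right).
\end{equation}
\end{lemma}

\begin{proof}
Denote the left-hand side by $n^2$. Let $X$ and $D_j$ belong to $\mu$, and put
\[
Y=\int_0^\tau\eta D_1\,\dd t=\psi(0)u_x(0,x_0)+\int_0^\tau\psi D_2\,\dd W .
\]
Then $|Y|\le\tau$ and $\E Y^2\ge cn^2$, while Burkholder's inequality gives $\E Y^4\le Cn^4$. From
\[
(\E Y^2)^2\le\E[Y^2\sech^2X_\tau]\,\left(\E Y^4\;\E\cosh^4X_\tau\right)^{1/2}
\]
we obtain $\E[Y^2\sech^2X_\tau]\ge cn^2$.

Apply It\^o's formula to $\tilde u$ along $x_0+\int_0^t\tilde mD_1\,\dd s+W_t$ and use $\tilde u_xD_1-\frac12\tilde u_x^2\le\frac12D_1^2$. This gives
\[
\tilde u(0,x_0)\ge\E\ln\cosh(X_\tau+Y)-\frac12\int_0^\tau\tilde mQ\,\dd t,
\]
with equality when $\tilde\mu=\mu$. Expand $\ln\cosh$ around $X_\tau$. The linear term has mean $\E[Y\tanh X_\tau]=\int\eta Q$, since $D_1$ is a martingale. The remainder is at least $\frac12e^{-2\tau}Y^2\sech^2X_\tau$. Therefore
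\[
\tilde u(0,x_0)-u(0,x_0)\ge\frac12\int_0^\tau\eta Q\,\dd t+cn^2 .
\]
Adding the inequality with $\mu$ and $\tilde\mu$ exchanged, we find $cn^2\le\int\eta(\tilde f-f)\,\dd t$. The last integral equals $-\int(\tilde G-G)\,\dd(\tilde\mu-\mu)$, which is the bracket in \eqref{eq:conv}.
\end{proof}

\begin{lemma}\label{lem:close}
There is $d_\star=d_\star(\cC)>0$ such that every $K$-step solution with $d\le d_\star$ satisfies, for every moment $M$,
\[
|t_0-t_-|+|t_K-t_+|+\|M-M^*\|_\infty\le Cd^2 .
\]
\end{lemma}

\begin{proof}
Let $G(t)=\int_{t_0}^tf$. We first show that $G\le Cd^4$ on the whole of $[0,\tau]$. On $[t_0,t_K]$, Lemmas~\ref{lem:gap} and~\ref{lem:mesh} and Taylor's formula give $|f'|\le Cd^2$ and $|G|\le Cd^4$.

To the right of $t_K$, Lemma~\ref{lem:top} gives $f''=A-2B\le-c$ and $N'\ge c$ on an interval of fixed length. We also have $f(t_K)=0$, and $f'(t_K)$ and $N(t_K)$ are $O(d^2)$. For small $d$ there is thus a point $t_K+O(d^2)$ at which $f<0<N$. Beyond it $N$ stays positive, so $f/t$ decreases and $f$ stays negative.

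To the left of $t_0$ the function $f$ is convex, with $f''=A\ge c$ on $[t_0/2,t_0]$. It is therefore positive at some point $t_0-O(d^2)$ and at all earlier times. In both outer regions $G$ can grow only over a distance $O(d^2)$, on which $f=O(d^2)$. This proves $G\le Cd^4$.

Take $\tilde\mu=\mu^*$. By (P2) we have $\tilde G\le0$, so Lemma~\ref{lem:conv} gives $|\psi(0)|+\|\psi\|_2\le Cd^2$. Between $t_0$ and $t_-$, one of $m,m^*$ vanishes and the other is at least $c$. Between $t_K$ and $t_+$, one equals $1$ and the other is at most $1-c$. On each of these two end intervals $\psi$ is monotone with $|\psi'|\ge c$, so the cube of its length is at most $C\|\psi\|_2^2$. The lengths are thus $O(d^{4/3})$.

Since $L\ge d$, the intervals $[t_0,t_K]$ and $[t_-,t_+]$ overlap for small $d$. On their intersection $S-S^*=f'=O(d^2)$, and \eqref{eq:resp} gives $\psi=O(d^2)$. To the left of both intervals $\psi=\psi(0)$, and to the right of both $\psi=0$. By monotonicity on the end intervals, $\|\psi\|_\infty\le Cd^2$ and their lengths are $O(d^2)$. Lemma~\ref{lem:resp} gives the bound on the moments.
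\end{proof}

It remains to relate the width of the support to $\alpha$. With $\vartheta=\tanh(x_0+W_{\tsk})$, the values of $B$, $A/(2B)$ and $J$ for the SK solution at $\tsk$ are
\begin{equation}\label{eq:circ}
\begin{gathered}
B_\circ=\E(1-\vartheta^2)^3,\qquad m_\circ=2\,\E[\vartheta^2(1-\vartheta^2)^2]/B_\circ,\\
J_\circ=\E\left[(1-\vartheta^2)^2\left\{4(1-3\vartheta^2)^2-48m_\circ\vartheta^2(1-\vartheta^2)+6m_\circ^2(1-\vartheta^2)^2\right\}\right].
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:width}
The width $L_*=t_+-t_-$ satisfies $L_*\asymp\alpha$ and
\begin{equation}\label{eq:width}
\alpha=2\tau B_\circ m_\circ(1-m_\circ)L_*+O(L_*^2).
\end{equation}
On $[t_-,t_+]$ the moments of $\mu^*$ differ from their SK values at $\tsk$ by $O(\alpha)$. Every $K$-step solution has $L\asymp\alpha$.
\end{lemma}

\begin{proof}
Let $\hat t$ be the mean of $\mu^*$, and apply Lemma~\ref{lem:resp} to $\mu=\delta_{\hat t}$ and $\tilde\mu=\mu^*$. Here $\psi$ vanishes outside $[t_-,t_+]$ and $|\psi|\le L_*$. Hence
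\[
Q_0(\hat t)=\hat t/\tau+O(L_*^2),\qquad S_0(\hat t)=1/\tau-2\bar B(\hat t)\psi(\hat t)+O(L_*^2).
\]
By Lemma~\ref{lem:RS} and compactness, $(Q_0/t)'\le-c$ on $[t_{\min},\tau]$. The first relation therefore gives $\hat t=\tsk+O(L_*^2)$. It follows that the moments of $\mu^*$ on $[t_-,t_+]$, and also $\bar B(\hat t)$, are within $O(L_*)$ of their SK values. In particular $m^*=m_\circ+O(L_*)$ on $[t_-,t_+)$. Since $t_+-\hat t=\int_{t_-}^{t_+}m^*\,\dd t$, we get
\[
-\psi(\hat t)=\int_{\hat t}^{t_+}(1-m^*)\,\dd t=m_\circ(1-m_\circ)L_*+O(L_*^2),
\]
and the second relation becomes \eqref{eq:width}.

Because $c\le m^*\le1-c$, Eq.~\eqref{eq:width} proves $\alpha\asymp L_*$ for small $L_*$. If $L_*$ is bounded away from zero, so is $\alpha$. Otherwise a limit of Parisi measures would be a minimiser at a point with $\alpha=0$ and would have two distinct atoms, contrary to (P2). Thus $L_*\asymp\alpha$ in all cases.

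For a $K$-step solution with small $d$, Lemma~\ref{lem:close} gives $L=L_*+O(Ld)$, so $L\asymp\alpha$. If $d$ is bounded away from zero, both $L$ and $\alpha$ are of order one by \eqref{eq:alphad}.
\end{proof}

\subsection{Distribution of the levels and of the eigenvalues}

By (P1) there is a polynomial $H(t,y)$ in $y$, with moments as coefficients, such that $\partial_tJ(t,y)=H(t,y)$ whenever $m$ is continuous at $t$ and $y=m(t)$. From \eqref{eq:flow} we read off $\partial_yJ(t,m(t))=-4B'(t)$. For the Parisi measure this and \eqref{eq:cont} give $\dd J^*/\dd t=H^*-2J^*(\ln B^*)'$, that is,
\begin{equation}\label{eq:omega}
\frac{H^*(t,m^*(t))}{5J^*(t)}=(\ln\omega)'(t).
\end{equation}
This identity allows us to sum the recursion that links neighbouring eigenvalues.

\begin{proof}[Proof of Theorem~\ref{th:2}]
Lemma~\ref{lem:width} gives $d\asymp\alpha/K$, so the two-sided bounds follow from \eqref{eq:mesh}. If $d$ is bounded away from zero, then $\alpha$ and $K$ are of order one and \eqref{eq:q}--\eqref{eq:Lambda} hold trivially. We therefore take $d$ small. We extend $\phi$ and $\omega$ slightly beyond $[t_-,t_+]$ by their cubic Taylor polynomials.

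Let $\bar t_l$ be the midpoint of $[t_{l-1},t_l]$. By Lemmas~\ref{lem:mesh} and~\ref{lem:close} it lies in $(t_-,t_+)$, and the interval protrudes from $[t_-,t_+]$ by at most $Cd^2$. On this interval every moment thus satisfies
\[
M(t)=M^*(\bar t_l)+(t-\bar t_l)M^{*\prime}(\bar t_l)+O(d^2).
\]
The weight in \eqref{eq:height} is symmetric, so
\begin{equation}\label{eq:mid}
m_l=m^*(\bar t_l)+O(d^2).
\end{equation}
Consequently $J_l=J(\bar t_l,m_l)$ and $H_l=H(\bar t_l,m_l)$ differ from their Parisi values at $\bar t_l$ by $O(d^2)$.

Expand $j$ in \eqref{eq:beam1} around $s=\frac12$. The two kernels are mirror images with mass $\frac1{12}$ and centres of mass $\frac12\mp\frac1{10}$. Hence
\begin{equation}\label{eq:taylor}
\begin{aligned}
12g_{l-1}/d_l^2&=J_l-\tfrac1{10}d_lH_l+e_l+O(d^3),\\
12g_l/d_l^2&=J_l+\tfrac1{10}d_lH_l+e_l+O(d^3),
\end{aligned}
\end{equation}
with the same $e_l=O(d^2)$ in both lines. Dividing and using \eqref{eq:omega}, we obtain
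\[
\ln\frac{g_l}{g_{l-1}}=\frac{d_lH_l}{5J_l}+O(d^3)=\ln\frac{\omega(t_l)}{\omega(t_{l-1})}+O(d^3).
\]
As $Kd\le\tau$, there is $\gamma\asymp d$, independent of $l$, such that
\begin{equation}\label{eq:g}
12g_l=\gamma^2\omega(t_l)\left[1+O(d^2)\right].
\end{equation}

Adding the two lines of \eqref{eq:taylor} now gives $d_l^2J^*(\bar t_l)=\gamma^2\omega(\bar t_l)[1+O(d^2)]$. Since $J^*/\omega=\phi^2$, the midpoint rule yields
\[
\int_{t_{l-1}}^{t_l}\phi\,\dd t=\gamma\left[1+O(d^2)\right].
\]
We sum this and use Lemma~\ref{lem:close} at the two ends. The result is $K\gamma=I+O(d^2)$ and $\int_{t_-}^{t_l}\phi=lI/K+O(d^2)$. This proves \eqref{eq:q}. Because $\sigma''=O(I^2)$ and $I\asymp\alpha$, it also gives $\bar t_l=\sigma((l-\frac12)/K)+O(d^2)$, and \eqref{eq:m} follows from \eqref{eq:mid}. Finally $\gamma=(I/K)[1+O(\alpha/K^2)]$, and \eqref{eq:g} becomes \eqref{eq:Lambda}.
\end{proof}

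\subsection{Uniqueness of the discrete solution}

Convexity alone cannot prove uniqueness, since the levels can slide along the graph of $m^*$ at almost no cost in free energy. We use it to fix the end points and the moments. The recursion for $g_l$ then fixes the inner levels.

\begin{proof}[Proof of Theorem~\ref{th:3}]
By Theorem~\ref{th:1} it suffices to show that two $K$-step solutions $\mu,\tilde\mu$ coincide. Both have mesh of order $d\asymp\alpha/K$, which we may take as small as we wish. Put
\[
\delta=\max_l|\tilde t_l-t_l|,\qquad \kappa=\delta+\max_l|\tilde d_l-d_l|/d .
\]
By \eqref{eq:q} we have $\delta\le Cd^2$.

\emph{Step 1: end points and moments.} The primitive $G$ of $f$ has a double zero at $t_l$, and $|G''|\le g_l+C\delta\le Cd^2$ between $t_l$ and $\tilde t_l$. Hence $G(\tilde t_l)\le Cd^2\delta^2$, and likewise for $\tilde G(t_l)$. Lemma~\ref{lem:conv} gives $|\psi(0)|+\|\psi\|_2\le Cd\delta$.

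The function $\psi$ is affine on each intersection $[t_{l-1},t_l]\cap[\tilde t_{l-1},\tilde t_l]$, whose length is at least $cd$. There $|\psi|\le Cd^{-1/2}\|\psi\|_2$. It is also affine between $t_l$ and $\tilde t_l$, equal to $\psi(0)$ before all atoms, and zero after them. For $l=0$ and $l=K$ its slope between $t_l$ and $\tilde t_l$ has modulus at least $c$. With Lemma~\ref{lem:resp} we conclude that, for every moment,
\begin{equation}\label{eq:stiff}
\|\psi\|_\infty+\|\tilde M-M\|_\infty+|\tilde t_0-t_0|+|\tilde t_K-t_K|\le C\sqrt d\,\delta .
\end{equation}

\emph{Step 2: the recursion with controlled differences.} Let $Z$ be a quantity defined by the same formula for both solutions. We write $Z=\cO(d^k)$ if
\[
|Z|+|\tilde Z|\le Cd^k\qquad\text{and}\qquad|\tilde Z-Z|\le C\kappa d^k .
\]
Orders add under multiplication. A smooth function of $\cO(1)$ quantities, kept away from its singularities, is $\cO(1)$. It changes by $\cO(d^k)$ when its arguments do.

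A point of the $l$th gap will mean $t=t_{l-1}+sd_l$, with the same $s\in[0,1]$ for both solutions. We have $d_l=\cO(d)$. By \eqref{eq:stiff} and Lipschitz continuity in time, every moment at such a point is $\cO(1)$. By \eqref{eq:height} so is $m_l$. Integrating $M'=M_0+m_lM_1$ shows that the values of a moment at two points of the gap differ by $\cO(d)$. With $r=A/(2B)$, Eq.~\eqref{eq:height} then gives $m_l=r(t)+\cO(d)$ at each point of the gap.

Let $[a,b]$ be the smallest interval containing the atoms of both solutions. For each solution define on $[a,b]$
\[
\hat J(t)=J(t,r(t)),\qquad P(t)=\frac{H(t,r(t))}{5\hat J(t)},\qquad \varphi(t)=\hat J(t)^{1/2}\exp\left(-\frac12\int_a^tP\right).
\]
For small $d$ we have $\hat J\ge c$ by Lemma~\ref{lem:gap}. Thus $\varphi$ is Lipschitz, $\varphi\asymp1$, and \eqref{eq:stiff} gives
\begin{equation}\label{eq:phi}
\sup_{[a,b]}|\tilde\varphi-\varphi|\le C\sqrt d\,\delta .
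\end{equation}

On the $l$th gap $j'(s)=d_lH_l+\cO(d^2)$, so $j(s)=J_l+(s-\frac12)d_lH_l+\cO(d^2)$. Moreover $J_l=\hat J(t)+\cO(d)$ and $H_l/(5J_l)=P(t)+\cO(d)$ at every point of the gap. Equation~\eqref{eq:beam1} therefore gives
\[
\ln\frac{g_l}{g_{l-1}}=\int_{t_{l-1}}^{t_l}P\,\dd t+\cO(d^2),\qquad \frac{12g_l}{d_l^2}=\hat J(t_l)+\cO(d).
\]
We sum the first relation, using $Kd\le\tau$, and insert the result into the second. Since $\varphi(t)/\varphi(t_l)=1+\cO(d)$ on the gap, we arrive at
\begin{equation}\label{eq:equi}
d_l\,\varphi(t_l)=\Gamma\,[1+\cO(d)],\qquad \int_{t_{l-1}}^{t_l}\varphi\,\dd t=\Gamma\,[1+\cO(d)].
\end{equation}
Here $\Gamma>0$ depends on the solution but not on $l$.

\emph{Step 3: contraction.} Eliminating $\Gamma$ from the first relation in \eqref{eq:equi}, we have
\[
d_l=L\,\frac{[1+\cO(d)]/\varphi(t_l)}{\sum_{i=1}^K[1+\cO(d)]/\varphi(t_i)} .
\]
Take logarithms and subtract the expressions for the two solutions. We have $|\tilde L-L|\le2\delta$, and $|\tilde\varphi(\tilde t_i)-\varphi(t_i)|\le C\delta$ by \eqref{eq:phi}. Hence $\kappa\le C(\delta/L+\delta+d\kappa)$. For small $d$ this gives $L\kappa\le C\delta$.

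The second relation in \eqref{eq:equi} yields
\[
\int_{t_0}^{t_l}\varphi\,\dd t=\left[\frac lK+\cO(d)\right]\int_{t_0}^{t_K}\varphi\,\dd t .
\]
We subtract again and use $\varphi\ge c$, \eqref{eq:stiff} and \eqref{eq:phi}. For every $l$,
\[
|\tilde t_l-t_l|\le C\left(|\tilde t_0-t_0|+|\tilde t_K-t_K|+\sup|\tilde\varphi-\varphi|+dL\kappa\right)\le C\sqrt d\,\delta .
\]
For small $d$ this forces $\delta=0$. Then $\psi=0$ by \eqref{eq:stiff}, and $\tilde\mu=\mu$.
\end{proof}

\subsection{Explicit asymptotics near the de Almeida-Thouless line}

For small $\alpha$ all quantities reduce to the Gaussian integrals \eqref{eq:circ}.

\begin{corollary}
Let $(\beta,h)$ lie in a compact subset of $(0,\infty)^2$ and let $\alpha>0$ be small enough, depending only on this set. Then $J_\circ\ge c$ and $c\le m_\circ\le1-c$, and for every $K\ge1$ there is exactly one $K$-step solution. With
\[
\chi=\frac{(2+m_\circ)\,\alpha}{4\beta^2m_\circ(1-m_\circ)}
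\]
it satisfies, uniformly in $K$ and $l$,
\begin{align*}
q_l-q_{l-1}&=\frac\chi K\,[1+O(\alpha)],\qquad m_l=m_\circ+O(\alpha), &&1\le l\le K,\\
m_{l+1}-m_l&=\frac{\beta^2J_\circ\chi}{2B_\circ K}\,[1+O(\alpha)], &&1\le l<K,\\
\Lambda_l&=-\frac{\beta^6J_\circ\chi^2}{12K^2}\,[1+O(\alpha)], &&0\le l\le K.
\end{align*}
\end{corollary}

\begin{proof}
Uniqueness is Theorem~\ref{th:3}. By Lemmas~\ref{lem:close} and~\ref{lem:width}, all moments on $[t_0,t_K]$ equal their SK values up to $O(\alpha)$. Equation~\eqref{eq:height} gives $m_l=m_\circ+O(\alpha)$, and hence $j=J_\circ+O(\alpha)$ on every gap. The bounds on $J_\circ$ and $m_\circ$ follow from Lemmas~\ref{lem:gap} and~\ref{lem:mesh}.

From \eqref{eq:circ} we have $\tau B_\circ(2+m_\circ)=2(1+\alpha)$. Equation~\eqref{eq:width} and Lemma~\ref{lem:close} then give $L=\tau\chi[1+O(\alpha)]$. By \eqref{eq:beam1}, both $g_{l-1}$ and $g_l$ equal $\frac1{12}J_\circ d_l^2[1+O(\alpha)]$. Since $\ln(g_l/g_0)=O(\alpha)$, we get $d_l=(L/K)[1+O(\alpha)]$, which proves the formulas for $q_l-q_{l-1}$ and $\Lambda_l$. The increments of $m_l$ follow from \eqref{eq:jump}, because both kernels in \eqref{eq:beam2} have mass $\frac12$.
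\end{proof}

To leading order $\chi$ and $m_\circ$ agree with $\chi_1$ and $m$ of Ref.~\cite{JKR}. The spacing of the $m_l$ is written there as $2\Delta m/K$, so the corollary gives $\Delta m=\beta^2J_\circ\chi/(4B_\circ)$. This is one half of the explicit expression for $\Delta m$ printed in the arXiv version of that paper. With this value, the formula $-2\beta^2\chi_1\Delta m/(3K^2(m+2))$ given there for the eigenvalues agrees with ours.

\section{Conclusions}

We analysed all non-degenerate solutions of the discrete RSB equations of the SK model at positive temperature and non-zero field. For every number of hierarchies they exist exactly below the AT line, and each of their levels is unstable. On compact sets of parameters the instability is of order $\alpha^2/K^2$, so the law found in Ref.~\cite{JKR} near the AT line holds throughout the spin-glass phase. For large $K$ the levels are distributed with density proportional to $(J^{*2}/B^*)^{1/5}$, and the eigenvalues follow the profile $(J^*B^{*2})^{1/5}$. Equidistant levels and equal eigenvalues are the limit of these laws at the AT line.

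When $\alpha/K$ is small the equations have only one non-degenerate solution. In this regime any procedure that finds a non-degenerate stationary point has found the best $K$-step approximation. We have not proved uniqueness for small $K$ far from the AT line. Our constants are also not uniform as the field or the temperature tends to zero, and these two limits require a separate analysis.

\end{document}
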